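# A SHARP COMPARISON OF LMS WITH THE KALMAN FILTER FOR TIME VARYING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LMS algorithm with step size $\mu$ is used to track an $r$-dimensional isotropic random walk observed through bounded regressors in white noise of unit variance. Its error is bounded directly by the Kalman covariance $P_n$, with no excitation, mixing or stationarity condition. If the regressors are independent of the disturbances and $\mu$ is below an explicit dimension-free threshold, the long-run mean square error is at most the average of $r\mu/2+\operatorname{tr}P_n^2/(2\mu)$, and the constant is sharp. For Gaussian disturbances and regressors produced by feedback, the long-run moment of any order $\alpha\ge2$ is bounded by that of $\|P_n\|$. The best constant is then asymptotic to $((r+\alpha)/2\mu)^{\alpha/2}$ as $\mu\to0$. For small steps, feedback thus raises the worst-case mean square constant from $1$ to $r+2$.

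## § 1. Introduction

A drifting regression parameter is commonly tracked either by the Kalman filter, which carries a matrix gain, or by LMS, which replaces that gain by a scalar. Each has been analysed under hypotheses on the regressors. Guo (1990) treated the Kalman filter based algorithm under a conditional richness condition. Chen, Guo and Zhang (1991) showed that a condition of the same kind gives bounds of the same form for an LMS-like algorithm. This parallel raises a question: can the common hypothesis be bypassed, and the error of LMS be bounded by that of the Kalman filter on the same regressors?

Consider the model
$$y_n=\varphi_n^\tau\theta_n+v_n,\qquad \theta_{n+1}=\theta_n+w_{n+1},\qquad n\ge0, \tag{1.1}$$
where $\theta_n\in\mathbb R^r$, and $\{v_n\}$, $\{w_n\}$ are white with covariances $1$ and $qI$, $q>0$. The LMS estimate and its error are
$$\hat\theta_{n+1}=\hat\theta_n+\mu\varphi_n(y_n-\varphi_n^\tau\hat\theta_n),\qquad \hat\theta_0=0,\qquad \tilde\theta_n=\theta_n-\hat\theta_n. \tag{1.2}$$
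The Kalman covariance solves the Riccati equation
$$S_n=(P_n^{-1}+\varphi_n\varphi_n^\tau)^{-1},\qquad P_{n+1}=S_n+qI,\qquad P_0>0. \tag{1.3}$$

For slow drift and weakly dependent regressors with covariance $R$, the classical approximations are (Widrow et al, 1976; Ljung and Gunnarsson, 1990)
$$E\|\tilde\theta_n\|^2\approx\frac{r\mu}2+\frac q{2\mu}\operatorname{tr}R^{-1},\qquad P_n\approx\sqrt q\,R^{-1/2}. \tag{1.4}$$
Eliminating $R$ gives, with $|\cdot|$ the Frobenius norm,
$$\frac{r\mu}2+\frac{\operatorname{tr}P_n^2}{2\mu}=\operatorname{tr}P_n+\frac1{2\mu}|P_n-\mu I|^2. \tag{1.5}$$
This is the Kalman error plus a multiple of the squared distance between the two gain matrices.

Both approximations in (1.4) can fail badly, for example when the regressors turn slowly or vanish for long periods. We prove that, for small steps, the time average of (1.5) is nevertheless an upper bound for **every** bounded regressor sequence independent of the disturbances. Under feedback this is false, and we find the factor that is lost.

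The closest earlier results are those of Guo and Ljung (1995) and Guo, Ljung and Wang (1997), which justify approximations such as (1.4) for small gains under excitation and weak dependence. Guo (1994) gives bounds for both algorithms under a general stochastic excitation condition. Jin, Zheng and Guo (2026) treat LMS with momentum under conditional excitation. The energy relations of Hassibi, Sayed and Kailath (1996) and Yousef and Sayed (2001) need little from the regressors, but they control the output error $\varphi_n^\tau\tilde\theta_n$. We know of no earlier bound on the parameter error of LMS by $P_n$ for arbitrary bounded regressors. Our disturbance model is narrower than that of Chen, Guo and Zhang, since it must be one for which the Kalman filter is the benchmark.

## § 2. Main Results

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and
$$\|\varphi_n\|\le L,\qquad \rho=\mu L^2\le1,\qquad \varepsilon=\mu L/\sqrt q,\qquad \overline E\,\xi_n=\limsup_{N\to\infty}\frac1N\sum_{n=1}^NE\xi_n .$$
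We use one of two conditions.

**(A) No feedback.** The variables $\theta_0,v_0,w_1,v_1,w_2,\dots$ are centered and mutually uncorrelated, with covariances $P_0$, $1$ and $qI$. The process $\{\varphi_n\}$ is independent of this whole family.

**(B) Feedback allowed.** There is a filtration $\{\mathscr F_n\}$ such that $\theta_0\sim N(0,P_0)$ is $\mathscr F_0$-measurable and $\varphi_n$ is $\mathscr F_n$-measurable. The pair $(v_n,w_{n+1})$ is $\mathscr F_{n+1}$-measurable, independent of $\mathscr F_n$, and distributed as $N(0,\operatorname{diag}(1,qI))$.

Under (A), $P_n$ is the error covariance of the best linear estimate given the regressors. Under (B), if $\varphi_n$ is a function of $y_0,\dots,y_{n-1}$, then $P_n$ is the conditional covariance of $\theta_n$ given these outputs (Chen, Kumar and van Schuppen, 1989).

**Theorem 1.** Under (A), with $K=\max\{1,5\varepsilon^2\}$,
$$\overline E\|\tilde\theta_n\|^2\le K\Big(\frac{r\mu}2+\frac1{2\mu}\overline E\operatorname{tr}P_n^2\Big). \tag{2.1}$$
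In particular, if $\mu\le\sqrt{q/5}/L$, then
$$\overline E\|\tilde\theta_n\|^2\le\overline E\Big(\operatorname{tr}P_n+\frac1{2\mu}|P_n-\mu I|^2\Big).$$

**Remark 1.** Eventually $P_n\ge(\sqrt q/L)I$, by Lemma 1 below. So if $qL^2\le5$, the single choice $\mu=\sqrt{q/5}/L$ gives
$$\overline E\|\tilde\theta_n\|^2\le1.35\,(L/\sqrt q)\,\overline E\operatorname{tr}P_n^2$$
for all regressors satisfying (A) and bounded by $L$.

**Remark 2.** Let the step sizes $0\le\mu_n\le\mu$ depend on the regressors only, with $\mu_n\|\varphi_n\|^2\le\rho$. The resulting LMS-like algorithm is (1.2) for the regressors $\sqrt{\mu_n/\mu}\,\varphi_n$, with conditional noise variance at most $1$. Hence (2.1) holds with $P_n$ generated by these regressors and $L^2=\rho/\mu$. This covers the gain $\mu/(1+\|\varphi_n\|^2)$, $\mu\le1$, with unbounded $\varphi_n$.

**Theorem 2.** Under (B), for every $\alpha\ge2$,
$$\overline E\|\tilde\theta_n\|^\alpha\le\Big(K_\alpha\frac{r+\alpha}{2\mu}\Big)^{\alpha/2}\,\overline E\|P_n\|^\alpha, \tag{2.2}$$
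where $K_\alpha=(1+\varepsilon)(1+\varepsilon^2)\big(1+(2\alpha+6)\varepsilon+4\varepsilon^2\big)$, which tends to $1$ as $\mu\to0$.

To state the sharpness of these bounds, put
$$\kappa_\alpha=(2\mu)^{\alpha/2}\,\overline E\|\tilde\theta_n\|^\alpha\big/\,\overline E\operatorname{tr}P_n^\alpha .$$
We say that a class of regressors *forces* $\kappa_\alpha\ge k$ if, along some sequence of its members, the denominator is finite and tends to infinity while $\liminf\kappa_\alpha\ge k$.

**Theorem 3.** Fix $q,\mu,L,P_0$ with $\rho\le1$.

(a) In every dimension, deterministic regressors force $\kappa_2\ge1$.

(b) For $r=2$, deterministic regressors force $\kappa_2\ge\varepsilon^2$.

(c) In every dimension and for every $\alpha\ge2$, regressors that satisfy (B) and are functions of past outputs force $\kappa_\alpha\ge(r+\alpha)^{\alpha/2}$.

Each regressor sequence used is bounded by $L$ and persistently exciting.

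Thus the best dimension-free constant in (2.1) is exactly $1$ for $\varepsilon\le1/\sqrt5$, and $K$ is within a factor $5$ of it for every $\varepsilon$. Since $\|P_n\|^\alpha\le\operatorname{tr}P_n^\alpha$, the number $r+\alpha$ in (2.2) cannot be lowered.

Theorem 1 has the following counterpart, proved in the Appendix.

**Proposition 1.** Under (A), if $N^{-1}\sum_{n=1}^NE\varphi_n\varphi_n^\tau\to R>0$, then
$$\overline E\|\tilde\theta_n\|^2\ge\frac{r\mu}2+\Big(1-\frac\rho2\Big)\frac q{2\mu}\operatorname{tr}R^{-1}.$$

Summing $\varphi_n\varphi_n^\tau=S_n^{-1}-P_n^{-1}$ shows that $qR^{-1}$ is the harmonic mean of $P_n(P_n-qI)$. So the lower and upper bounds involve, essentially, the harmonic and arithmetic means of $P_n^2$.

Replacing $(\theta_n,\varphi_n,\mu,P_n)$ by $(\theta_n/\sqrt q,\sqrt q\,\varphi_n,\mu/q,P_n/q)$ preserves $\rho$, $\varepsilon$ and all the statements. **From now on $q=1$**, so that $\varepsilon=\mu L$ and $\varepsilon^2=\mu\rho$. Put
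$$A_n=\varphi_n\varphi_n^\tau,\qquad T_n=I-\mu A_n,\qquad \Phi(n+1,m)=T_n\Phi(n,m),\qquad \Phi(m,m)=I.$$
Then
$$\tilde\theta_{n+1}=T_n\tilde\theta_n+w_{n+1}-\mu\varphi_nv_n. \tag{2.3}$$
Under (A), the drift contributes to the error covariance the matrix
$$Y_n=\sum_{i=1}^n\Phi(n,i)\Phi^\tau(n,i),\qquad Y_{n+1}=T_nY_nT_n+I,\qquad Y_0=0 .$$

The idea behind Theorem 1 is to use the sum of $Y_n$ and its time-reversed counterpart as a test sequence for the Riccati equation. Lemmas 2 and 3 carry this out.

**Lemma 1.** There is $n_0$, depending only on $L$, such that $P_n\ge(\frac12+\frac1L)I$ for $n\ge n_0$.

**Lemma 2.** Fix $h>0$. Let $\chi(x)\ge0$ solve $\chi(\chi+h)=x$, and put
$$\psi(x)=2\int_0^x\chi,\qquad V(S,X)=\operatorname{tr}S^{-1}X^2-\operatorname{tr}\psi(X).$$
For all symmetric $S>0$ and $X,X'\ge0$,
$$V(S+hI,X')-V(S,X)\le h\operatorname{tr}S(S+hI)-2h\operatorname{tr}X+h^{-1}|X'-X|^2 .$$

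**Lemma 3.** If $P_n\ge(\frac12+\frac1L)I$ for $n\ge1$, then for every $N$
$$\sum_{n=1}^N(2\operatorname{tr}Y_n-r)\le\frac K\mu\sum_{n=1}^N\operatorname{tr}\big(P_n-\tfrac12I\big)^2+C,$$
where $C$ depends only on $r,\mu,L$.

**Lemma 4.** Let $\alpha\ge2$, $J\ge0$, $f(z)=\|z\|^\alpha z^\tau Jz$ and $\xi\sim N(0,Q)$. For every $u\in\mathbb R^r$,
$$Ef(u+\xi)\le f(u)+\tfrac12(\alpha+2)(r+\alpha)\|J\|\,\|Q\|\,E\|u+\xi\|^\alpha .$$

**Lemma 5.** Let $\alpha\ge2$, and let $M_k$ be possibly random symmetric matrices with $0<\delta I\le M_k\le\delta'I$. With $e_j$ the coordinate vectors, let
$$\varphi_{kr+j-1}=\sqrt{r\gamma}\,M_k^{1/2}e_j,\qquad 1\le j\le r,\quad k\ge0. \tag{2.4}$$
As $\gamma\to0$, uniformly over such $\{M_k\}$, we have $\sup_n\|P_n\|=O(\gamma^{-1/2})$ and
$$\gamma^{\alpha/2}\,\overline E\operatorname{tr}P_n^\alpha\le\overline E\operatorname{tr}M_k^{-\alpha/2}+O(\gamma^{1/2}).$$

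The lemmas are proved in Section 4.

## § 3. Proof of Theorems

**Proof of Theorem 1.** Assume that the right side of (2.1) is finite. Moving the time origin to $n_0$ changes no long-run average, so we may assume that the bound of Lemma 1 holds for all $n\ge0$. Given the regressors, the covariance $\Pi_0$ of $\tilde\theta_0$ is still bounded by a deterministic constant. By (2.3),
$$E[\tilde\theta_n\tilde\theta_n^\tau\mid\{\varphi_k\}]=\Phi(n,0)\Pi_0\Phi^\tau(n,0)+Y_n+W_n, \tag{3.1}$$
where $W_0=0$ and $W_{n+1}=T_nW_nT_n+\mu^2A_n$. Since $(2-\rho)\mu A_n\le I-T_n^2\le2\mu A_n$, induction gives
$$\frac\mu2\big(I-\Phi(n,0)\Phi^\tau(n,0)\big)\le W_n\le\frac\mu{2-\rho}I\le\frac{\mu(1+\rho)}2I. \tag{3.2}$$

Each $T_n$ is a contraction. Hence $|\Phi(n,0)|$ is nonincreasing and $n|\Phi(n,0)|^2\le\operatorname{tr}Y_n$. It follows that
$$\overline E\operatorname{tr}Y_n<\infty\quad\Longrightarrow\quad E|\Phi(n,0)|^2\to0. \tag{3.3}$$

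Lemma 1 gives $\operatorname{tr}(P_n-\frac12I)^2\le\operatorname{tr}P_n^2-r/L$. Lemma 3 and (3.1)–(3.3) therefore yield
$$\overline E\|\tilde\theta_n\|^2\le\frac{r\mu}2+\frac K{2\mu}\overline E\operatorname{tr}P_n^2+\frac r2\Big(1+\mu\rho-\frac K\varepsilon\Big).$$
Note that $K/\varepsilon\ge\sqrt5$. If $\varepsilon\le1$, the last term is negative because $\mu\rho=\varepsilon^2$. If $\varepsilon>1$, it is at most $r\mu/2\le(K-1)r\mu/2$. In both cases (2.1) follows. Q.E.D.

**Proof of Theorem 2.** All moments of $\tilde\theta_n$ are finite by (2.3). For $n\ge n_0$ put $G_n=P_n^{-1}+P_n^{-2}$. Since $P_n\ge\max\{1,1/L\}I$, we have $\|G_n\|\le2L$. The matrix $G_{n+1}$ is $\mathscr F_n$-measurable, and the inequality $p^{-1}+p^{-2}\le(p-1)^{-1}$ for $p>1$ gives
$$G_{n+1}\le S_n^{-1}=P_n^{-1}+A_n.$$

Write
$$z=\tilde\theta_n,\quad u=T_nz,\quad e=\varphi_n^\tau z,\quad t=1-\mu\|\varphi_n\|^2\in[0,1],\quad g=\|P_n^{-1}z\|.$$
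Then $\varphi_n^\tau u=te$ and $\|u-z\|\le\varepsilon|e|$. Therefore
$$\begin{aligned}u^\tau G_{n+1}u&\le z^\tau P_n^{-1}z+2\varepsilon|e|g+(\varepsilon^2+t^2)e^2\\&\le\Big(z^\tau G_nz-\frac{g^2}{1+\varepsilon}\Big)+(t^2+\varepsilon+2\varepsilon^2)e^2,\end{aligned} \tag{3.4}$$
where we used $2\varepsilon|e|g\le\frac\varepsilon{1+\varepsilon}g^2+\varepsilon(1+\varepsilon)e^2$. The expression in large parentheses is nonnegative.

Next, $\|z\|^2-\|u\|^2=\mu(1+t)e^2$. By convexity,
$$\|z\|^{\alpha+2}-\|u\|^{\alpha+2}\ge\tfrac12(\alpha+2)\mu(1+t)e^2\|u\|^\alpha .$$
Also $t^2+\varepsilon+2\varepsilon^2\le\frac12(1+t)(1+2\varepsilon+4\varepsilon^2)$. Hence
$$(t^2+\varepsilon+2\varepsilon^2)e^2\|u\|^\alpha\le b\big(\|z\|^{\alpha+2}-\|u\|^{\alpha+2}\big),\qquad b=\frac{1+2\varepsilon+4\varepsilon^2}{(\alpha+2)\mu}. \tag{3.5}$$

Define $f_n(z)=\|z\|^\alpha z^\tau(G_n+bI)z$. Multiply (3.4) by $\|u\|^\alpha$, and use $\|u\|\le\|z\|$, (3.5) and $g\ge\|z\|/\|P_n\|$. This gives
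$$f_{n+1}(u)\le f_n(z)-\frac{\|z\|^{\alpha+2}}{(1+\varepsilon)\|P_n\|^2}.$$

Given $\mathscr F_n$, the vector $\tilde\theta_{n+1}-u$ is centered Gaussian with covariance of norm at most $1+\varepsilon^2$. Apply Lemma 4 with $\|J\|\le b+2L$ and $L=\varepsilon/\mu$. Writing $\Gamma=K_\alpha(r+\alpha)/(2\mu)$, we obtain
$$E\frac{\|\tilde\theta_n\|^{\alpha+2}}{\|P_n\|^2}\le(1+\varepsilon)\big(Ef_n(\tilde\theta_n)-Ef_{n+1}(\tilde\theta_{n+1})\big)+\Gamma E\|\tilde\theta_{n+1}\|^\alpha .$$
Sum over $n_0\le n<N$. Since $f_N(z)\ge b\|z\|^{\alpha+2}$, the quantity $\Gamma\|z\|^\alpha-(1+\varepsilon)f_N(z)$ is bounded above. So, with $C$ independent of $N$,
$$\sum_{n=n_0}^{N-1}E\frac{\|\tilde\theta_n\|^{\alpha+2}}{\Gamma\|P_n\|^2}\le\sum_{n=n_0}^{N-1}E\|\tilde\theta_n\|^\alpha+C. \tag{3.6}$$

Finally apply Young's inequality
$$(\alpha+2)x^\alpha\le\alpha\,m\,x^{\alpha+2}+2m^{-\alpha/2}\qquad(x\ge0,\ m>0) \tag{3.7}$$
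with $x=\|\tilde\theta_n\|$ and $m^{-1}=\Gamma\|P_n\|^2$. Together with (3.6) it gives
$$\sum_{n=n_0}^{N-1}E\|\tilde\theta_n\|^\alpha\le\Gamma^{\alpha/2}\sum_{n=n_0}^{N-1}E\|P_n\|^\alpha+\frac{\alpha C}2,$$
which proves (2.2). Q.E.D.

**Proof of Theorem 3.** For small $\gamma$ the regressors (2.4) are bounded by $L$, and each block satisfies $\sum A_n\ge r\gamma\delta I$. In each example below the numerator of $\kappa_\alpha$ tends to infinity. By Theorems 1 and 2, so does the denominator.

(a) Take (2.4) with $M_k=I$, so that $R=\gamma I$. Proposition 1, applied with $L^2$ replaced by $r\gamma$, gives $\overline E\|\tilde\theta_n\|^2\ge(1-o(1))r/(2\mu\gamma)$. Lemma 5 gives $\overline E\operatorname{tr}P_n^2\le(r+o(1))/\gamma$.

(b) Take $\varphi_n=L(\cos n\omega,\sin n\omega)^\tau$ and let $\omega\downarrow0$. In coordinates turning with $\varphi_n$, the transition matrix of LMS is $OT$, where $O$ is the rotation by $-\omega$ and $T=\operatorname{diag}(1-\rho,1)$. Its characteristic polynomial
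$$\lambda^2-(2-\rho)\lambda\cos\omega+1-\rho$$
has a root $\lambda=1-(2-\rho)\omega^2/(2\rho)+O(\omega^4)$. Hence
$$\overline E\|\tilde\theta_n\|^2\ge\sum_{k\ge0}|(OT)^k|^2\ge\frac1{1-\lambda^2}=\frac{\rho+o(1)}{(2-\rho)\omega^2}.$$

In the same coordinates the Riccati equation is time invariant and observable, so it converges to a fixed point (Anderson and Moore, 1979). This point satisfies $P=OSO^\tau+I$ and $S^{-1}-P^{-1}=L^2e_1e_1^\tau$. Let $s_1\le s_2$ be the eigenvalues of $S$. Taking traces gives $\sum_i[s_i(s_i+1)]^{-1}=L^2$, so $s_1^2\le2/L^2$.

The matrix $P-S=I+(OSO^\tau-S)$ is singular, and $OSO^\tau-S$ has eigenvalues $\pm(s_2-s_1)\sin\omega$. Thus $s_2-s_1=1/\sin\omega$, and $\operatorname{tr}P^2=(1+o(1))\omega^{-2}$. Consequently $\liminf\kappa_2\ge2\mu\rho/(2-\rho)\ge\varepsilon^2$.

(c) The feedback will weaken the excitation along the estimated error of LMS. Let $\check\theta_n=E[\theta_n\mid y_0,\dots,y_{n-1}]$ be the Kalman estimate, and put
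$$c=\frac{r+\alpha}2,\qquad M(x)=\delta I+c(I+xx^\tau)^{-1},$$
$$x_k=\sqrt{\mu\gamma}\,(\check\theta_{kr}-\hat\theta_{kr}),\qquad \zeta_k=\sqrt{\mu\gamma}\,\tilde\theta_{kr}.$$
Use (2.4) with $M_k=M(x_k)$. We fix $\eta>0$ first, then $\delta$, and take $\gamma$ small last. Constants in $O(\cdot)$ may depend on $\eta$ and $\delta$, but not on $k$. By Lemma 5,
$$E\|\zeta_k-x_k\|^2=\mu\gamma E\operatorname{tr}P_{kr}=O(\gamma^{1/2}). \tag{3.8}$$

*A test function.* Choose a smooth compactly supported $g:[0,\infty)\to[0,1]$ with $g(0)=1$ and $|g'(s)|\le\eta/(1+s)$. A cutoff in the variable $\eta\log(1+s)$ will do. Let $f$ be the compactly supported primitive of $(1+s)^{\alpha/2}g(s)$, and let $F(x)=f(\|x\|^2)$. With $s=\|x\|^2$,
$$\begin{aligned}\mathcal AF(x)&:=\tfrac12\Delta F(x)-x^\tau M(x)\nabla F(x)=2sf''+\Big(r-\frac{2cs}{1+s}-2\delta s\Big)f'\\&=(1+s)^{\alpha/2-1}\big[rg+2s(1+s)g'\big]-2\delta sf'.\end{aligned}$$
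Choose $\delta$ so that $2\delta\max_s sf'(s)\le\frac12$. Since $g\ge\max\{0,1-\eta s\}$,
$$\mathcal AF(x)\ge\tfrac12-3\eta(1+\|x\|^2)^{\alpha/2}. \tag{3.9}$$

*The error of LMS.* The regressors of block $k$ are $\mathscr F_{kr}$-measurable. Thus
$$\zeta_{k+1}=\Phi_k\zeta_k+\sqrt{\mu\gamma}\,\xi_k,\qquad \Phi_k=I-r\mu\gamma M(x_k)+O(\gamma^2),$$
where $\xi_k$ is conditionally centered Gaussian with covariance $rI+O(\gamma)$. Expanding in $\xi_k$,
$$E[F(\zeta_{k+1})\mid\mathscr F_{kr}]=F(\Phi_k\zeta_k)+\tfrac12r\mu\gamma\,\Delta F(\Phi_k\zeta_k)+O(\gamma^{3/2}).$$
The first two terms on the right vanish unless $\zeta_k$ lies in a fixed ball, and there we expand them about $\zeta_k$. As $M$ is Lipschitz, (3.8) gives
$$EF(\zeta_{k+1})-EF(\zeta_k)=r\mu\gamma\big(E\mathcal AF(\zeta_k)+O(\gamma^{1/4})\big).$$
Average over $k$. Since $F$ is bounded, (3.9) shows that for small $\gamma$
$$m:=\overline E(1+\|\zeta_k\|^2)^{\alpha/2}\ge\frac1{7\eta}.$$
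The number $m$ is finite, by Theorem 2 and Lemma 5.

Within block $k$, Jensen's inequality gives $E\|\tilde\theta_n\|^\alpha\ge(1-O(\gamma))E\|\tilde\theta_{kr}\|^\alpha$. Minkowski's inequality then gives
$$(\mu\gamma)^{\alpha/2}\,\overline E\|\tilde\theta_n\|^\alpha\ge(1-O(\gamma))\,(m^{2/\alpha}-1)^{\alpha/2}. \tag{3.10}$$

*The Kalman covariance.* The function $\operatorname{tr}M(x)^{-\alpha/2}$ is Lipschitz and is at most $c^{-\alpha/2}\big[r-1+(1+\|x\|^2)^{\alpha/2}\big]$. By (3.8) and Lemma 5, for small $\gamma$,
$$\gamma^{\alpha/2}\,\overline E\operatorname{tr}P_n^\alpha\le c^{-\alpha/2}(m+r). \tag{3.11}$$
Divide (3.10) by (3.11) and let $\eta\to0$, with $\gamma$ small enough for each $\eta$. Then $m\to\infty$, so $\liminf\kappa_\alpha\ge(2c)^{\alpha/2}$. Q.E.D.

## § 4. Proof of Lemmas

**Proof of Lemma 1.** If $P_n\ge pI$, then $P_{n+1}\ge\big(1+p/(1+L^2p)\big)I$. The iterates of this scalar map, started at $0$, increase to $\frac12+(\frac14+L^{-2})^{1/2}$, which exceeds $\frac12+\frac1L$. Q.E.D.

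**Proof of Lemma 2.** Put $U=(X'-X)/h$ and $B=S(S+hI)$. The usual completion of squares for the Riccati equation reads
$$\operatorname{tr}S^{-1}X^2+h|U|^2-\operatorname{tr}(S+hI)^{-1}X'^2=h\,|B^{-1/2}(X-SU)|^2 .$$
It can be checked entry by entry in an eigenbasis of $S$. Also
$$|B^{-1/2}(X-SU)|^2+\operatorname{tr}B-2\operatorname{tr}X=|B^{-1/2}(X-B-SU)|^2-2\operatorname{tr}SU.$$
Since $\psi$ is convex, so is $\operatorname{tr}\psi(\cdot)$, and $\operatorname{tr}\psi(X')-\operatorname{tr}\psi(X)\ge2h\operatorname{tr}\chi(X)U$. It therefore suffices to prove
$$|B^{-1/2}(X-B-SU)|^2+2\operatorname{tr}(\chi(X)-S)U\ge0. \tag{4.1}$$

The matrices $S$ and $X$ need not commute, so we use an orthonormal eigenbasis of $S$ on the left and one of $X$ on the right. Let $a$ and $b$ be members of these bases, with $Sa=sa$ and $Xb=\chi(\chi+h)b$, $\chi\ge0$. Put
$$u=a^\tau Ub,\qquad \eta=a^\tau(\chi(X)-S)b=(\chi-s)\,a^\tau b.$$
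Then $a^\tau(X-B)b=(\chi+s+h)\eta$. The pair $(a,b)$ contributes to (4.1) the amount
$$\frac{((\chi+s+h)\eta-su)^2}{s(s+h)}+2\eta u=\frac{(\chi\eta-su)^2}{s(s+h)}+\frac{(2\chi+s+h)\eta^2}s\ge0 .$$
Q.E.D.

**Proof of Lemma 3.** We symmetrize by adding the solution of the adjoint equation, a device familiar from the Dirichlet principle for non-reversible Markov chains (Gaudillière and Landim, 2014). Put
$$Y_N'=I,\qquad Y_n'=T_nY_{n+1}'T_n+I,\qquad Z_n=Y_n+Y_n'-I\ge0\qquad(1\le n\le N).$$
Since $Y_i'=\sum_{n=i}^N\Phi^\tau(n,i)\Phi(n,i)$, the sums $\sum\operatorname{tr}Y_n$ and $\sum\operatorname{tr}Y_n'$ agree. The quantity to be bounded is thus
$$\Sigma:=\sum_{n=1}^N(2\operatorname{tr}Y_n-r)=\sum_{n=1}^N\operatorname{tr}Z_n.$$

From $2\operatorname{tr}Y_n-r=|Y_n|^2-|Y_n-I|^2$ we get
$$\Sigma=|Y_N|^2+\sum_{n=1}^{N-1}\big(|Y_n|^2-|T_nY_nT_n|^2\big). \tag{4.2}$$
Average this with the corresponding identity for $Y'$. As $Z_1=Y_1'$ and $Z_N=Y_N$, we obtain
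$$\Sigma=\tfrac12\big(|Z_1|^2+|Z_N|^2\big)+\sum_{n=1}^{N-1}D_n, \tag{4.3}$$
where
$$2D_n=|Y_n|^2-|T_nY_nT_n|^2+|Y_{n+1}'|^2-|T_nY_{n+1}'T_n|^2 .$$

We now bound $D_n$ from below. Work in an orthonormal eigenbasis of $T_n$. Its eigenvalues $t_i$ all equal $1$, except for one value $t\in[1-\rho,1]$. For an index pair $(i,j)$ let $s=t_it_j$. Checking the cases $s=1,t,t^2$, and using $4(1+t)\le5(1+t^2)$, gives
$$\frac{2-t_i-t_j}2\le\frac{1-s}{1+s}\le\min\Big\{\frac{5\rho}4,\ \frac{2-t_i-t_j}{2-\rho}\Big\}. \tag{4.4}$$

Let $a$ and $b$ be the $(i,j)$ entries of $Y_n$ and $Y_{n+1}'$. Those of $Z_n$ and $Z_{n+1}$ are $a+sb$ and $sa+b$. Their mean is $m=\frac12(1+s)(a+b)$ and their difference is $d=(1-s)(b-a)$. The entry contributes to $D_n$
$$\tfrac12(1-s^2)(a^2+b^2)=\frac{1-s}{1+s}\,m^2+\frac{1+s}{4(1-s)}\,d^2,$$
where the last term is zero if $s=1$. With $\bar Z_n=\frac12(Z_n+Z_{n+1})$, (4.4) gives
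$$D_n\ge\mu\operatorname{tr}A_n\bar Z_n^2+\frac1{5\rho}|Z_{n+1}-Z_n|^2. \tag{4.5}$$

Put $c=\mu/K$, so that
$$c\le\mu,\qquad c\le\frac1{5\rho},\qquad cL\le\frac1{\sqrt5}.$$
Let $p_n=P_n-\frac12I=S_{n-1}+\frac12I$. With $h=\frac12$, follow $V$ along the path
$$(p_n,cZ_n)\to(P_n,c\bar Z_n)\to(S_n,c\bar Z_n)\to(p_{n+1},cZ_{n+1}).$$
Lemma 2 applies to the first and third steps. The second step raises $V$ by exactly $c^2\operatorname{tr}A_n\bar Z_n^2$. Writing $V_n=V(p_n,cZ_n)$, we obtain
$$V_{n+1}-V_n\le\tfrac12\operatorname{tr}(p_nP_n+S_np_{n+1})-c\operatorname{tr}(Z_n+\bar Z_n)+c^2\big(\operatorname{tr}A_n\bar Z_n^2+|Z_{n+1}-Z_n|^2\big).$$
By (4.5), the last term is at most $cD_n$.

Sum over $1\le n<N$. Since $P_n+S_{n-1}=2p_n$, the first terms add up to at most $\sum_{n=1}^N\operatorname{tr}p_n^2$. Moreover
$$\sum_{n=1}^{N-1}\operatorname{tr}(Z_n+\bar Z_n)=2\Sigma-\tfrac12\operatorname{tr}Z_1-\tfrac32\operatorname{tr}Z_N.$$
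Using (4.3), we arrive at
$$c\Sigma\le\sum_{n=1}^N\operatorname{tr}p_n^2+\Big[V_1+\frac c2\big(\operatorname{tr}Z_1-|Z_1|^2\big)\Big]+\Big[-V_N+\frac c2\big(3\operatorname{tr}Z_N-|Z_N|^2\big)\Big].$$

Since $p_1\ge L^{-1}I$ and $0\le\psi(x)\le\frac43x^{3/2}$, we have
$$V_1\le c^2L|Z_1|^2\le\frac c{\sqrt5}|Z_1|^2,\qquad -V_N\le\tfrac43\operatorname{tr}(cZ_N)^{3/2}.$$
In each bracket the negative quadratic term dominates. Both are therefore bounded above by a constant depending only on $r$ and $c$. Q.E.D.

**Proof of Lemma 4.** The Hessian of $\|z\|^\alpha$ is nonnegative, with trace $\alpha(r+\alpha-2)\|z\|^{\alpha-2}$. The product rule gives
$$\operatorname{tr}Q\nabla^2f(z)\le\big[\alpha(r+\alpha-2)+2r+4\alpha\big]\|Q\|\|J\|\|z\|^\alpha=(\alpha+2)(r+\alpha)\|Q\|\|J\|\|z\|^\alpha .$$
Insert this in the heat semigroup identity
$$Ef(u+\xi)-f(u)=\frac12\int_0^1E\operatorname{tr}Q\nabla^2f(u+\sqrt s\,\xi)\,ds .$$
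Finally, $E\|u+\sqrt s\,\xi\|^\alpha\le E\|u+\xi\|^\alpha$ by Jensen's inequality. Q.E.D.

**Proof of Lemma 5.** Write (1.3) as
$$P_{n+1}=P_n+I-\frac{P_nA_nP_n}{1+\varphi_n^\tau P_n\varphi_n}.$$
Let $p=(2/\gamma\delta)^{1/2}$, and suppose $P_{kr}\le pI$. Within block $k$, each step changes $P_n$ by $O(1)$, and $\varphi_n^\tau P_n\varphi_n=O(\gamma^{1/2})$. The matrices $A_n$ of the block add up to $r\gamma M_k$. So, with $P$ equal to either $P_{kr}$ or $P_{(k+1)r}$,
$$P_{(k+1)r}-P_{kr}=r(I-\gamma PM_kP)+O(\gamma^{1/2}). \tag{4.6}$$
If $P_{kr}=pI$, the right side is negative for small $\gamma$. The Riccati map is monotone and $P_0\le pI$ for small $\gamma$, so $P_{kr}\le pI$ for all $k$. This proves the first claim.

Take $P=P_{(k+1)r}$. Convexity of $\operatorname{tr}(\cdot)^{\alpha+1}$ and (4.6) give
$$\operatorname{tr}P^{\alpha+1}-\operatorname{tr}P_{kr}^{\alpha+1}\le(\alpha+1)r\big(\operatorname{tr}P^\alpha-\gamma\operatorname{tr}M_kP^{\alpha+2}\big)+O(\gamma^{(1-\alpha)/2}).$$
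In an eigenbasis of $P$, apply (3.7) to each eigenvalue with $m=\gamma(M_k)_{ii}$. Jensen's inequality gives $\sum_i(M_k)_{ii}^{-\alpha/2}\le\operatorname{tr}M_k^{-\alpha/2}$. Hence
$$\operatorname{tr}P^\alpha-\gamma\operatorname{tr}M_kP^{\alpha+2}\le\frac2\alpha\big(\gamma^{-\alpha/2}\operatorname{tr}M_k^{-\alpha/2}-\operatorname{tr}P^\alpha\big).$$
Average over $k$. The terms $\operatorname{tr}P_{kr}^{\alpha+1}$ are bounded and telescope, and $\operatorname{tr}P_n^\alpha$ varies by $O(\gamma^{(1-\alpha)/2})$ within a block. The second claim follows. Q.E.D.

## § 5. Conclusion

For bounded regressors and isotropic random walk drift, the long-run error of LMS is controlled by the Riccati solution without any excitation condition. In the absence of feedback and for $\varepsilon\le1/\sqrt5$, the classical formula with $P_n^2$ in place of $qR^{-1}$ is an upper bound, and its constant is exact in every dimension. With feedback and Gaussian disturbances, the best mean square constant tends to $r+2$ as $\mu\to0$.

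We have not determined the best constant for larger steps. In particular, the largest $\varepsilon$ up to which (2.1) holds with $K=1$ is only shown to lie between $1/\sqrt5$ and $1$.

## Appendix

**Proof of Proposition 1.** For a fixed symmetric $X$, the recursion for $Y_n$ gives
$$N\operatorname{tr}X=\operatorname{tr}XY_N+\sum_{n=1}^{N-1}\operatorname{tr}X(Y_n-T_nY_nT_n).$$
In the notation of (4.4), corresponding entries $x$ of $X$ and $a$ of $Y_n$ satisfy
$$2(1-s)xa\le\frac{1-s}{1+s}x^2+(1-s^2)a^2 .$$
Also $2\operatorname{tr}XY_N\le|X|^2+|Y_N|^2$. By (4.2) and (4.4), which do not involve $P_n$,
$$2N\operatorname{tr}X\le|X|^2+\frac{2\mu}{2-\rho}\sum_{n=1}^{N-1}\operatorname{tr}A_nX^2+\sum_{n=1}^N(2\operatorname{tr}Y_n-r).$$
Take expectations and choose $X=(2-\rho)R^{-1}/(2\mu)$. This gives
$$\overline E\operatorname{tr}Y_n\ge\frac{2-\rho}{4\mu}\operatorname{tr}R^{-1}.$$
If $\overline E\operatorname{tr}Y_n=\infty$, the claim follows from (3.1). Otherwise (3.2) and (3.3) give $\liminf E\operatorname{tr}W_n\ge r\mu/2$, and (3.1) again completes the proof. Q.E.D.
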